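\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title[The Incoherence Index Is Unbounded]{The Incoherence Index Is Unbounded:\\ A Short Proof by Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of a theorem of Moss and Pedersen on strict majority reasoning: for every $k\ge1$, some maximal standard frame has incoherence index exactly $2k+2$. We keep their electorate and their witnessing sequence of dictator blocs. The proof has two steps. Subtracting a median from a list of coefficients gives one identity, which determines both the linear relations among the dictator blocs and the coalitions in their span. All other coalitions are then decided lexicographically. The same frames show directly, without a completeness theorem, that the finite measurable frames are not finitely axiomatizable in the Moss--Pedersen language. A separate short computation realizes the index $2k+2$ on $2n$ voters for every $n\ge3k$.
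\end{abstract}

\maketitle

\section{Introduction}

A social decision frame declares which coalitions of a finite electorate count as majorities. \citet{MPa} show that these declarations come from a measure exactly when the frame is \emph{coherent}. A failure of coherence is witnessed by a finite sequence of coalitions, and the length of a shortest witness is the \emph{incoherence index} of the frame.

Questions about the length of such witnesses have a long history. In comparative probability they concern the cancellation conditions of \citet{KPS}, whose lengths were studied by \citet{Fishburn}. In measurement theory, \citet{SS} used arbitrarily large minimal obstructions to rule out finite universal axiomatizations. For simple games, \citet{TZ} obtained arbitrarily long shortest witnesses from magic squares, and \citet{GS} did so with a linear number of players.

For frames, unboundedness of the index was Conjecture~5.7 of \citet{MPa}. We know of two proofs. That of \citet{Blanco}, which we know through the account in \citet{MPb}, pads the Taylor--Zwicker games and rests on the theorem about magic squares. That of \citet[Theorem~7.1]{MPb} is self-contained. It determines the relations among $2k+2$ \emph{dictator blocs} by exchanging elements, finds the coalitions in their span by a case analysis, and decides the remaining coalitions with a generic vector. This vector is supplied by a dimension estimate and a lemma on finite unions of subspaces.

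Our contribution is a simpler proof of the latter theorem in its full form, including the specified witness. A single identity, equation \eqref{eq:median} below, replaces both the exchange argument and the case analysis (their Lemmas~5.1 and~5.3). A lexicographic rule replaces the generic vector (their Lemmas~6.1 and~6.2) and makes the frame standard at the same time. The whole proof consists of Lemma~\ref{lem:median} and Theorem~\ref{thm:main}, and assumes only elementary linear algebra.

The electorate, the dictator blocs, the encoding by signs, and the plan of leaving only these blocs and their complements tied are all due to Moss and Pedersen. The statement of Lemma~\ref{lem:median}(b) is also a case of the known classification of Boolean functions of degree one on a slice of the cube; see \citet[Lemma~3.4]{Filmus} and \citet{FI}. Filmus's short proof exchanges one element to show that the coefficients take at most two values, and then exchanges two elements to show that one value occurs only once. Moss and Pedersen make the same reduction to two values before they examine the voter with the largest coefficients. The point here is that, once a median has been subtracted, this voter alone gives everything, with no prior reduction. Absolute deviations from a median and lexicographic orders on vector spaces \citep{HW} are, of course, standard tools.

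We add two applications, neither of which is needed for the main theorem. Corollary~\ref{cor:axioms} reproves the result of \citet[Corollary~7.3]{MPb} on finite axiomatizability, without the completeness theorem used there. Theorem~\ref{thm:linear} obtains index $2k+2$ on $2n$ voters for all $n\ge3k$; the bound reported for Blanco's construction is $k(k+1)$.

\section{Frames, Violations, and Bipolar Vectors}

We recall the definitions of \citet{MPa,MPb}. A \textbf{frame} is a pair $(W,\M)$, where $W$ is a finite non-empty set of voters and $\M$ is a family of subsets of $W$. Write $A^c=W\setminus A$, and let $\mathcal H$ be the family of sets $A$ such that neither $A$ nor $A^c$ is in $\M$.

\begin{defn}[Maximal Standard Frames]
Let $|W|=2n$. The frame is \textbf{standard} if $\M$ contains every set with more than $n$ voters and no set with fewer than $n$. It is \textbf{maximal} if, in addition, $\M$ contains exactly one of $A$ and $A^c$ whenever $|A|=n$.
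\end{defn}

\begin{defn}[Violations and the Index]
Let $A_1,\dots,A_m\in\M\cup\mathcal H$, with $m\ge1$ and repetitions allowed, and suppose that no voter lies in more than $m/2$ of these sets. The sequence is a \textbf{violation} of coherence unless every $A_i$ is in $\mathcal H$ and every voter lies in exactly $m/2$ of the sets. A frame with a violation is \textbf{incoherent}, and its \textbf{incoherence index} is the least length of a violation.
\end{defn}

The \textbf{bipolar vector} $\x_A\in\Q^W$ equals $1$ on $A$ and $-1$ on $A^c$. With $\one$ the all-ones vector, we have $\x_{A^c}=-\x_A$ and $\one\cdot\x_A=2|A|-|W|$. A maximal standard frame has $\mathcal H=\emptyset$, so its violations are exactly the non-empty sequences with
\begin{equation}\label{eq:violation}
A_1,\dots,A_m\in\M
\qquad\text{and}\qquad
\x_{A_1}+\dots+\x_{A_m}\le\zero\quad\text{pointwise}.
\end{equation}

\section{The Core and the Median Lemma}

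Fix $k\ge1$. Let $V=\{1,\dots,2k+2\}$, and let the electorate $W$ consist of all $(k+1)$-element subsets of $V$.

\begin{defn}[Dictator Blocs]
For $j\in V$, the \textbf{dictator bloc} of $j$ is $D_j=\{v\in W:j\in v\}$, and $\y_j=\x_{D_j}$. The \textbf{core sequence} is $D_1,\dots,D_{2k+2}$.
\end{defn}

These are the blocs denoted $M_{k,j}$ in \citet{MPb}. Each voter contains half of the elements of $V$, and the bijection $v\mapsto V\setminus v$ of $W$ reverses the sign of each $\y_j$. Hence
\begin{equation}\label{eq:core}
\sum_{j\in V}\y_j=\zero
\qquad\text{and}\qquad
\one\cdot\y_j=0\quad(j\in V).
\end{equation}
In particular, $|W|$ is even and each $D_j$ contains half of the voters.

\begin{lem}[Median Lemma]\label{lem:median}
Let $\z=\sum_{j\in V}a_j\y_j$, with $a_j\in\Q$.
\begin{enumerate}
\item[\textup{(a)}] If $\z=\zero$, then the $a_j$ are all equal.
\item[\textup{(b)}] If every entry of $\z$ is $\pm1$, then $\z=\pm\y_i$ for some $i$.
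\end{enumerate}
\end{lem}

\begin{proof}
Let the voter $v$ consist of the indices of the $k+1$ largest coefficients, with ties broken arbitrarily. Let $\mu=\min_{j\in v}a_j$, a median of the coefficients, and put $b_j=a_j-\mu$. By \eqref{eq:core}, $\z=\sum_j b_j\y_j$. Since $b_j\ge0$ for $j\in v$ and $b_j\le0$ for $j\notin v$,
\begin{equation}\label{eq:median}
\z(v)=\sum_{j\in V}|b_j|.
\end{equation}
This proves (a). In (b) it gives $\sum_j|b_j|=1$; fix $i$ with $b_i\ne0$. At any voter $w$, the terms $b_j\y_j(w)$ have absolute values adding up to $1$, and their sum $\z(w)$ has absolute value $1$. So there is no cancellation, and $\z(w)$ has the sign of $b_i\y_i(w)$. Thus $\z=\operatorname{sgn}(b_i)\,\y_i$.
\end{proof}

By (a), no relation among the $\y_j$ involves just one or two of them. The $4k+4$ sets $D_j$ and $D_j^c$ are therefore distinct.

\section{Lexicographic Scores and the Main Theorem}

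Call a finite list of rationals \textbf{positive} if it has a non-zero entry and the first such entry is positive. A sum of positive lists of the same length is positive.

\begin{thm}\label{thm:main}
For every $k\ge1$ there is a maximal standard frame $(W,\M)$ whose incoherence index is exactly $2k+2$, witnessed by the core sequence. More precisely, its violations are exactly the non-empty sequences of dictator blocs in which all $2k+2$ blocs occur equally often.
\end{thm}

\begin{proof}
Let $L\subseteq\Q^W$ be the span of the $\y_j$. By \eqref{eq:core}, $L^\perp$ has a basis $\uu_1,\dots,\uu_d$ with $\uu_1=\one$. Define the \textbf{score} of $A\subseteq W$ by
\[
s(A)=(\uu_1\cdot\x_A,\ \dots,\ \uu_d\cdot\x_A),
\]
and set
\[
\M=\{A\subseteq W: s(A)\text{ is positive}\}\ \cup\ \{D_1,\dots,D_{2k+2}\}.
\]

The first entry of $s(A)$ is $2|A|-|W|$, and the dictator blocs are half-sized, so the frame is standard. The score $s(A)$ is zero exactly when $\x_A\in L$. By Lemma~\ref{lem:median}(b), this happens exactly when $A$ or $A^c$ is a dictator bloc, and they cannot both be. For every other $A$, exactly one of $s(A)$ and $s(A^c)=-s(A)$ is positive. So the frame is maximal.

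Now let $A_1,\dots,A_m$ satisfy \eqref{eq:violation}. The vector $\sum_i\x_{A_i}$ has no positive entry, yet its entries add up to $\sum_i(2|A_i|-|W|)\ge0$. It is therefore $\zero$, and so $\sum_i s(A_i)=0$. Each $s(A_i)$ is positive or zero, so all of them are zero. By the definition of $\M$, every $A_i$ is then a dictator bloc, and by Lemma~\ref{lem:median}(a) all the blocs occur equally often. Conversely, every non-empty sequence of this kind satisfies \eqref{eq:violation}, by \eqref{eq:core}.
\end{proof}

In particular, the incoherence index has no uniform bound. We turn to the consequence for logic.

A frame is \textbf{measurable} if some $\w\in\Q^W$ with positive entries satisfies $\M=\{A:\w\cdot\x_A>0\}$. Clearing denominators gives the definition by positive integer weights in \citet{MPa}. The terms of their language are Boolean combinations of atomic predicates, and denote subsets of $W$ once the predicates are interpreted. Sentences are Boolean combinations of the atomic sentences $\mathsf{A}\,t$ (``$t$ denotes $W$'') and $\mathsf{M}\,t$ (``$t$ denotes a member of $\M$''). A frame \textbf{validates} a set of sentences if they are all true in it under every interpretation of the predicates.

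\begin{cor}[No Finite Axiomatization]\label{cor:axioms}
No finite set of sentences of this language is validated by exactly the measurable finite frames.
\end{cor}

\begin{proof}
The frame $(W,\M)$ of Theorem~\ref{thm:main} is not measurable, since the numbers $\w\cdot\y_j$ add up to zero and so cannot all be positive.

For $i\in V$, let $\M_i$ be obtained from $\M$ by replacing $D_i$ with $D_i^c$. We claim that $(W,\M_i)$ is measurable. By Lemma~\ref{lem:median}(a), the $\y_j$ with $j\ne i$ are linearly independent. Choose $\uu_{d+1}$ with $\uu_{d+1}\cdot\y_j=1$ for all $j\neq i$; then $\uu_{d+1}\cdot\y_i<0$ by \eqref{eq:core}. Append $\uu_{d+1}\cdot\x_A$ to each score $s(A)$. No extended score is zero, and the sets with positive extended score are exactly the members of $\M_i$. For a sufficiently small rational $\varepsilon>0$, the vector
\[
\w=\one+\varepsilon\uu_2+\dots+\varepsilon^{d}\uu_{d+1}
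\]
has positive entries, and each of the finitely many numbers $\w\cdot\x_A$ has the sign of the first non-zero entry of the extended score of $A$. This proves the claim.

Let $\Gamma$ be a finite set of sentences validated by all measurable frames. Choose $k$ so that fewer than $2k+2$ terms occur in $\Gamma$, and fix any interpretation of the predicates in $W$. For some $i$, none of these terms denotes $D_i$ or $D_i^c$. Each sentence of $\Gamma$ then has the same truth value in $(W,\M)$ as in $(W,\M_i)$, where it is true. So the non-measurable frame $(W,\M)$ validates $\Gamma$.
\end{proof}

\section{Electorates of Linear Size}

The proof of Theorem~\ref{thm:main} uses nothing about the electorate beyond \eqref{eq:core} and the two conclusions of Lemma~\ref{lem:median}. These can be arranged with far fewer voters. The construction below can be viewed as a padded Taylor--Zwicker square in which only three cyclic diagonals are kept.

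\begin{thm}\label{thm:linear}
For all integers $k\ge1$ and $n\ge3k$, there is a maximal standard frame with $2n$ voters whose incoherence index is exactly $2k+2$.
\end{thm}

\begin{proof}
Each voter will have a \emph{type}, a $(k+1)$-element subset of $V$, and types may be repeated or omitted. Let $D_j$ be the set of voters whose type contains $j$, and let $\y_j=\x_{D_j}$. Then $\sum_j\y_j=\zero$. It suffices to choose $2n$ voters so that every $D_j$ has size $n$ and both conclusions of Lemma~\ref{lem:median} hold.

For $k=1$, take one voter of each of the six types, and $n-3$ further pairs of voters of complementary types. Every $D_j$ has size $n$. All types are present, so the proof of Lemma~\ref{lem:median} applies unchanged.

For $k\ge2$, split $V$ into halves $P=\{p_i\}$ and $Q=\{q_i\}$, indexed by the integers modulo $k+1$. Take $n-3k$ voters of type $P$, take $n-3$ voters of type $Q$, and take one voter $v_{ij}$ of type $(P\setminus\{p_i\})\cup\{q_j\}$ for each of the $3k+3$ pairs with $j-i\in\{-1,0,1\}$. There are $2n$ voters. Each $p_i$ lies in the types of $(n-3k)+3k=n$ of them, and each $q_j$ in the types of $(n-3)+3=n$.

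Let $\z=\sum_i a_i\y_{p_i}+\sum_i b_i\y_{q_i}$ and $\sigma=\sum_i a_i-\sum_i b_i$. Then $\z$ equals $-\sigma$ at the voters of type $Q$, of which there is at least one, and
\[
\z(v_{ij})=\sigma-2(a_i-b_j).
\]
If $\z=\zero$, then $\sigma=0$ and $a_i=b_i=a_{i+1}$ for all $i$, which gives (a).

For (b), negate $\z$ if necessary so that $\sigma=1$. Each of the three lists
\[
(a_i-b_i)_i,\qquad (a_i-b_{i+1})_i,\qquad (a_{i+1}-b_i)_i
\]
then consists of zeros and ones and has sum $\sigma=1$. Each therefore has a single $1$, say at $i=e$, $i=f$ and $i=g$ respectively. Write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a statement. Computing $a_{i+1}-a_i$ through $b_i$ and through $b_{i+1}$ gives
\[
a_{i+1}-a_i=[i=g]-[i=e]=[i+1=e]-[i=f].
\]
Taking $i=g$ shows that $g=e$ or $g+1=e$. If $g=e$, then $a_i=c$ for a constant $c$, so $b_i=c-[i=e]$ and $\z=-\y_{q_e}$. If $g+1=e$, then $a_i=c+[i=e]$ for a constant $c$, so $b_i=c$ and $\z=\y_{p_e}$.
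\end{proof}

\section{Conclusion and Future Directions}

The theorem of Moss and Pedersen follows from two observations. After a median is subtracted, the value of a combination of dictator vectors at one suitable voter is the sum of the absolute values of its coefficients. A lexicographic rule then confines every violation to the span of those vectors. We close with the bearing of this argument on the two problems posed by \citet{MPb}.

\begin{enumerate}
\item[\textbf{1.}] \textbf{The Smallest Electorate.} Theorem~\ref{thm:linear} shows that $6k$ voters suffice for index $2k+2$. We do not claim that this is optimal. Linear bounds were already known for simple games that need not be maximal standard frames \citep[Corollary~3]{GS}. Shortest trades in simple games are also the subject of a recent preprint \citep{Trade}, with whose bounds we have not compared ours.

\item[\textbf{2.}] \textbf{Other Quotas.} The lexicographic step is available for any subspace, but \eqref{eq:median} is tailored to voters who contain half of $V$. It would be interesting to know whether another quantile, in place of the median, gives an equally short treatment of supermajority rules.
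\end{enumerate}

\end{document}
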